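\documentclass[12pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,thmtools}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\declaretheorem[style=definition,qed=$\lrcorner$,sibling=theorem]{example}

\newcommand{\uend}{\hfill$\lrcorner$}
\newcommand{\RR}{\mathbb R}
\newcommand{\LC}{\mathrm C}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fit}{\operatorname{fit}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{Simulating invariant constant-depth circuits in counting logic of small rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We prove that a constant-depth circuit of polynomial size cannot
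  distinguish randomly numbered copies of two structures that agree on
  all sentences of counting logic of polylogarithmic quantifier rank.
  Every isomorphism-invariant property in $\AC$, and in particular
  every order-invariant first-order property, thus has polylogarithmic
  counting width; it also has symmetric threshold circuits of
  quasipolynomial size. Polylogarithmic width is necessary, even for
  order-invariant first-order logic.
\end{abstract}

\section{Introduction}
This paper compares two ways in which a computation on finite
structures can respect isomorphisms. An \emph{invariant} computation
receives a structure whose elements are numbered. It may use the
numbers freely, provided that its answer does not depend on them. A
\emph{symmetric} computation treats all elements alike at every step.
Invariance is what we require of a graph algorithm or a database
query. Symmetry is what we get from a logic, or from a circuit whose
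shape is preserved by all permutations of the
elements~\cite{DGS,Otto,AD}.

For symmetric computations there is a general method for proving lower
bounds. The \emph{counting width}~\cite{DW} of a property, at order
$n$, is the least number of variables with which first-order logic
with counting distinguishes every $n$-element structure that has the
property from every one that does not. For graphs, it is essentially
the dimension of the Weisfeiler--Leman algorithm needed for this
task~\cite{CFI}. Properties with symmetric threshold circuits of
polynomial size have bounded counting width~\cite{AD}. Unfortunately,
the method already fails for very simple invariant computations.

\begin{example}[Cai, F\"urer, and Immerman \cite{CFI}]\label{exa:cfi}
  A \emph{parity system} consists of \emph{vertices} and
  \emph{literals}. The literals come in pairs. Each pair is incident
  with exactly two vertices, and each vertex with exactly three pairs.
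  A $4$-ary relation specifies, for every vertex, which choices of one
  literal from each of its three pairs \emph{satisfy} it. The order of
  the three literals is irrelevant, and replacing one of them by its
  partner reverses the answer.

  Choose one literal from every pair and count the unsatisfied
  vertices. Changing one choice affects two vertices, so the parity of
  this number only depends on the system, which we call \emph{even} or
  \emph{odd} accordingly. A circuit can choose the literal with the
  smaller number from each pair. Hence evenness can be decided in
  constant depth and polynomial size with a single parity gate. Yet
  its counting width is linear.
\end{example}

What happens if we take the parity gate away? We are then left with
$\AC$, and we may ask: \emph{Can every invariant constant-depth
  circuit be made symmetric at moderate cost, or does $\AC$ also
  contain properties of large counting width?} In logical terms, this
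is a question about first-order formulas that use built-in relations
invariantly. The best-known case is \emph{order-invariant} first-order
logic. The main general tools for these logics are locality
theorems~\cite{GS,AMSS}, which say nothing about structures of small
diameter. We have not seen the question stated in print in exactly
this form, but we know of no earlier bound of $o(n)$ on the counting
width, even for order-invariant formulas.

Our answer has a parallel in Grohe and Ritzert's work on learning
definable concepts~\cite{GR}. Their hypotheses have parameters from a
background structure, and a learner with restricted access to that
structure may be unable to find the right ones. They show that it does
not have to. They start at the training examples and absorb, step by
step, the parameters that are close to what has been reached. The
remaining parameters do not interact with the absorbed part and can be
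dropped without increasing the error, at the price of changing the
hypothesis.

We consider a learner that is restricted in a
different way: it must be symmetric, so it cannot name any element. We
express the acceptance probability of a circuit as the quality of the
best fit in a regression problem whose parameters are attached to
tuples of elements. The part of a parameter vector that cannot be
reached from the examples is dispensable, and the part that can be
reached contains a good vector that is definable in counting logic.

\subsection{Our results}
Let $F$ be a Boolean circuit whose input is a structure with universe
$[n]=\{1,\ldots,n\}$. For a structure $A$ of order $n$, let
$\acc_F(A)$ be the probability that $F$ accepts $A$ when the elements
are numbered uniformly at random. Our main theorem does not assume
that $F$ is invariant. The remaining terminology is defined in
Section~\ref{sec:background}.

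\begin{theorem}\label{theo:main}
  For every relational vocabulary $\rho$ and every $d\ge1$ there is a
  constant $c$ such that the following holds. Let $F$ be a circuit of
  depth at most $d$ and size at most $s$ for $\rho$-structures of
  order $n$, where $n,s\ge2$. Let $0<\epsilon\le1/2$ and
  $L:=\log(ns/\epsilon)$.
  \begin{enumerate}
  \item If two structures $A,B$ of order $n$ satisfy the same
    sentences of first-order logic with counting of quantifier rank at
    most $cL^{6d+11}$, then
    \[
    |\acc_F(A)-\acc_F(B)|\le\epsilon .
    \]
  \item There is a symmetric threshold circuit of size at most
    $2^{cL^{3d+6}}$ that, given any structure $A$ of order $n$,
    computes $\acc_F(A)$ up to an additive error of $\epsilon$.
  \end{enumerate}
\end{theorem}

If $F$ is invariant, then $\acc_F$ only takes the values $0$ and $1$.
With $\epsilon=1/3$ we obtain the answer to our question.

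\begin{corollary}\label{cor:main}
  Let $\mathcal P$ be an isomorphism-closed class of finite
  $\rho$-structures.
  \begin{enumerate}
  \item If $\mathcal P$ is in non-uniform $\AC$, in particular if it
    is defined by an order-invariant first-order sentence, then
    $\mathcal P$ has counting width $(\log n)^{O(1)}$ and symmetric
    threshold circuits of size $2^{(\log n)^{O(1)}}$.
  \item If $\mathcal P$ has counting width $k(n)$, then for every
    fixed $d$, circuits of depth $d$ deciding $\mathcal P$ have size
    at least $2^{\Omega(k(n)^{1/(6d+11)})}/(3n)$.
  \end{enumerate}
\end{corollary}

Thus a strategy in a pebble game with $n^{\Omega(1)}$ pebbles yields
an exponential lower bound against \emph{all} constant-depth circuits,
symmetric or not. No reduction from the parity function has to be
found. By Theorem~\ref{theo:main}(1), the same holds for promise
problems, and for circuits that only achieve a small advantage on
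randomly numbered inputs.

The polylogarithmic bound cannot be improved.

\begin{theorem}\label{theo:lower}
  For every $e\ge1$ there is an order-invariant first-order sentence
  whose class of models has counting width $\Omega((\log n)^e)$ for
  infinitely many $n$. This class has circuits of polynomial size and
  depth $O(e)$.
\end{theorem}

In particular, the exponent in Theorem~\ref{theo:main}(1) must grow
linearly with $d$, and the symmetric circuits in
Corollary~\ref{cor:main} cannot be made polynomial.

\subsection{Related Work}
Symmetric circuits for properties of structures go back to Denenberg,
Gurevich, and Shelah~\cite{DGS} and Otto~\cite{Otto}. Anderson and
Dawar~\cite{AD} showed that uniform symmetric threshold circuits of
polynomial size correspond to fixed-point logic with counting.
Rossman~\cite{Ros} studied constant-depth formulas that are symmetric
under negations of inputs. These papers analyse circuits that are
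symmetric to begin with, whereas we start from an arbitrary circuit.

An example due to Gurevich shows that order-invariant first-order
logic is stronger than first-order logic (see \cite[Chapter~5]{Lib}).
Grohe and Schwentick~\cite{GS} proved that it is Gaifman local, and
Anderson, van Melkebeek, Schweikardt, and Segoufin~\cite{AMSS} proved
Gaifman locality with polylogarithmic radius for all invariant $\AC$
queries. Translations into logics without order are known on
restricted classes such as trees and planar graphs~\cite{BS,EFG}; see
\cite{GG} for a recent overview. Our results hold on all finite
structures. The proof of Theorem~\ref{theo:lower} is a direct
combination of Gurevich's example with that of~\cite{CFI}, in the
spirit of the padded structures of~\cite{BGS}.

On the circuit side, the closest work is Braverman's
theorem~\cite{Bra} that polylogarithmic independence fools $\AC$,
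which builds on~\cite{Baz,Raz}. The shape of our hypotheses, a
probabilistic polynomial multiplied by an approximation of the event
that it is correct, is his. His theorem does not apply here, because
the bits of a randomly numbered structure are not independent. Nor is
it enough that two distributions agree on all small sets of
bits~\cite{BIVW,BDF} (see Example~\ref{exa:deck}). In place of
independence we use a version of the Linial--Mansour--Nisan
theorem~\cite{LMN} for random permutations, which we derive from Tal's
bound~\cite{Tal}.

The resemblance to \cite{GR} lies in the argument for discarding parameters,
not its use of Gaifman locality. Here a Gram matrix plays the role of
the Gaifman graph. In this linear form the argument is related to the
representer theorem~\cite{KW} and to the symmetric treatment of linear
systems in~\cite{GKMS,GP}. Its quantitative part is the standard
convergence estimate for gradient descent.

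\section{Background from Logic and Circuit Complexity}
\label{sec:background}

\subsection{Structures}
We fix a finite relational vocabulary $\rho$ whose symbols have arity
at most $a$. Structures are finite, $U(A)$ is the universe of $A$, and
$|U(A)|$ is its \emph{order}. Logarithms are binary.

A \emph{numbering} of a structure $A$ of order $n$ is a bijection
$\pi:U(A)\to[n]$. We write $A^\pi$ for the image of $A$ under $\pi$
and $\Omega_A$ for the set of all numberings. On $\RR^{\Omega_A}$ we
use the inner product $\langle f,g\rangle:=\Ex_\pi f(\pi)g(\pi)$,
where $\pi$ is uniformly distributed, and the associated norm
$\|\cdot\|$. The Euclidean norm of a vector $v$ is denoted by $|v|$.

\subsection{Counting Logic and Types}
The logic $\LC$ extends first-order logic by the quantifiers
$\exists^{\ge j}x$ (``there are at least $j$ elements $x$''), each of
which contributes $1$ to the quantifier rank. Its fragment with $k$
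variables is $\LC^k$. A sentence of quantifier rank $r$ can be written
with $r$ variables. The \emph{$r$-type} $\tp_r(A,\bar u)$ is the set
of all $\LC$-formulas of quantifier rank at most $r$ that the tuple
$\bar u$ satisfies in $A$.

The \emph{bijective $k$-pebble game} on $A,B$ is played with $k$ pairs
of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a
bijection $f:U(A)\to U(B)$, and Spoiler places the pair on some $u$
and $f(u)$. Hella~\cite{Hel} proved that $A$ and $B$ satisfy the same
$\LC^k$-sentences if and only if Duplicator can ensure that the
pebbles always describe a partial isomorphism.

A first-order sentence of vocabulary $\rho\cup\{<\}$ is
\emph{order-invariant} if on every finite $\rho$-structure its truth
value is the same for all linear orders $<$.

\subsection{Circuits}
A circuit for structures of order $n$ reads bits $R(\bar\imath)$,
where $R\in\rho$ and $\bar\imath$ is a tuple over $[n]$. It has NOT
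gates and AND and OR gates of unbounded fan-in. Its \emph{size} is the
number of gates, including the inputs it uses, and its \emph{depth} is
the maximum number of AND and OR gates on a path. If $G$ is a circuit
or a polynomial in the input bits, we define $G_A\in\RR^{\Omega_A}$ by
$G_A(\pi):=G(A^\pi)$. Thus $\acc_F(A)=\Ex F_A$. Replacing quantifiers
by gates translates a first-order sentence with order into circuits of
constant depth and polynomial size.

A \emph{threshold circuit} may also have gates testing whether at
least $j$ of their inputs are true. It is \emph{symmetric} if every
permutation of $[n]$, acting on the input bits, extends to an
automorphism of the circuit that fixes the output gates.

For $f:\{0,1\}^h\to\RR$ and $S\subseteq[h]$ we let
$\widehat f(S):=\Ex_x f(x)(-1)^{\sum_{i\in S}x_i}$.

\begin{theorem}[Tal \cite{Tal}]\label{theo:tal}
  For every $d$ there is a $c_d$ such that every
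  $f:\{0,1\}^h\to\{0,1\}$ computed by a circuit of depth at most $d$
  and size at most $s\ge2$ satisfies, for all $k\ge0$,
  \[
  \sum_{|S|>k}\widehat f(S)^2\le 2\cdot2^{-k/(c_d(\log s)^{d-1})}.
  \]
\end{theorem}

\subsection{The Symmetric Group}
The group $S_n$ acts on $\Omega_A$ by $\pi\mapsto\sigma\pi$. This
makes $\RR^{\Omega_A}$ a copy of the regular representation, and we
view linear combinations of permutations as operators on it. We need
the following standard facts (see \cite{Sag,DS}).

The irreducible representations $S^\lambda$ are real and are indexed
by the partitions $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $n$.
The space $\RR^{\Omega_A}$ is the orthogonal sum of the corresponding
isotypic components $V_\lambda$. A \emph{central} linear combination
of permutations, that is, one invariant under conjugation, acts on
each $V_\lambda$ as a scalar, namely its trace on $S^\lambda$ divided
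by $\dim S^\lambda$. By a formula of Frobenius, for the average of all
transpositions this scalar is
\begin{equation}\label{eq:frobenius}
  \frac{1}{n(n-1)}\sum_j\lambda_j(\lambda_j-2j+1)\;\le\;\frac{\lambda_1-1}{n-1}.
\end{equation}
Finally, by the branching rule, if $\lambda_1\ge n-K$ then $S^\lambda$
contains a nonzero vector fixed by $S_{n-K}$.

\section{Hypotheses with Parameters}
\label{sec:parameters}

In this section we set up a regression problem whose best fit is close
to $\acc_F(A)$. It would be convenient to use polynomials of small
degree in the input bits as hypotheses, because they make sense in
every structure. The next example shows that they are too weak.

\begin{example}\label{exa:deck}
  Let $k\ge2$. For a suitable $h=O(k^2\log k)$, the pigeonhole
  principle gives distinct sets $X,Y\subseteq[h]$ with
  $\sum_{x\in X}x^j=\sum_{y\in Y}y^j$ for $0\le j\le k$. These
  equations survive if we delete the common elements and shift both
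  sets, so we may assume that $\min X=1<\min Y$. Let $A$ and $B$ be
  equivalence relations whose class sizes are the elements of $X$ and
  $Y$, respectively. They have the same order $n\le h^2$.

  The number of $k$-tuples of a given atomic type is a symmetric
  polynomial of degree at most $k$ in the class sizes. It is therefore
  the same in $A$ and $B$, and $\Ex p_A=\Ex p_B$ for every polynomial
  $p$ of degree at most $k/2$ in the input bits. But a first-order
  sentence says that $A$ has a class of size $1$, and $B$ has none.
\end{example}

Our hypotheses will therefore have two factors. The first is a
polynomial in the input bits. The second refers to elements of the
structure.

Throughout Sections~\ref{sec:parameters} and~\ref{sec:model} we fix
$F,d,s,n,\epsilon,L$ as in Theorem~\ref{theo:main}. Constants hidden
by the $O$-notation depend only on $\rho$ and $d$.

\subsection{Probabilistic Polynomials}
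The first factor comes from a well-known
construction~\cite{BRS,Tar,Bra}, here with the hash functions
of~\cite{VV}. We include the proof to fix the bounds.

\begin{lemma}\label{lem:poly}
  There are a set $Z$ of size $2^{O(L^3)}$, a positive integer
  $Q=2^{O(L^{2d+1})}$, and for each $z\in Z$ a polynomial $q^z$ in the
  input bits and a circuit $E^z$ with the following properties.
  \begin{enumerate}
  \item $q^z$ has degree $O(L^{2d})$ and integer coefficients whose
    absolute values sum to at most $Q$.
  \item $E^z$ has depth at most $d+3$ and size $2^{O(L)}$.
  \item For every input $x$, if $E^z(x)=0$ then $q^z(x)=F(x)$.
  \item For every input $x$ we have $\Pr_{z\in Z}(E^z(x)=1)\le\epsilon$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  We express the AND gates by OR and NOT gates. There are then at most
  $s$ OR gates, each of fan-in at most $s$. Let
  $\ell:=\lceil\log s\rceil$, and label the inputs of each OR gate by
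  distinct vectors in $\mathbb F_2^\ell$. Let
  $y:=\lceil8\ln(s/\epsilon)\rceil$, and let $Z$ be the set of all
  $y$-tuples of affine maps $\mathbb F_2^\ell\to\mathbb F_2^{\ell+1}$.
  At each OR gate, a tuple $z$ determines $w:=y(\ell+1)=O(L^2)$ sets
  of inputs: for each of its maps and each $j\in[\ell+1]$, the set of
  inputs whose image starts with $j$ zeros.

  We assign polynomials to the gates inductively. An input gets its
  variable, and the negation of a gate with polynomial $p$ gets $1-p$.
  An OR gate whose inputs have polynomials $p_i$ gets
  \[
  1-\prod_S\Big(1-\sum_{i\in S}p_i\Big),
  \]
  where $S$ ranges over its $w$ sets. Let $q^z$ be the polynomial of
  the output. Its degree is at most $w^d$. If $N_j\ge1$ bounds the sum
  of the absolute values of the coefficients up to depth $j$, then we
  can take $N_0=2$ and $N_{j+1}=(4sN_j)^w$. This gives (1) with
  $Q:=(8s)^{(w+1)^d}$.

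  Say that an OR gate \emph{fails} on $x$ if it is true, but none of
  its sets contains exactly one true input. Let $E^z$ test whether
  some gate fails. Writing ``exactly one'' as an OR of ANDs, we obtain
  depth at most $d+3$ and size $O(s^2w)$. If no gate fails, then by
  induction all polynomials take the values of their gates. This
  proves (2) and (3).

  Suppose that an OR gate has $r\ge1$ true inputs, and choose
  $j\in[\ell+1]$ with $1/4<r2^{-j}\le1/2$. The values of a random
  affine map are pairwise independent. So the corresponding set
  contains exactly one true input with probability at least
  $r2^{-j}(1-r2^{-j})\ge1/8$. Hence the gate fails with probability at
  most $(7/8)^y\le\epsilon/s$, and (4) follows.
\end{proof}

\subsection{Approximation under a Random Numbering}
Let $A$ be a structure of order $n$, and let $1\le K\le n$. Let $J$ be
the set of all $K$-tuples of distinct numbers from $[n]$, and let
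$I_A:=U(A)^K\times J$. For $\alpha=(\bar u,\bar\imath)\in I_A$, let
$\chi_\alpha(\pi)$ be $1$ if $\pi(\bar u)=\bar\imath$ and $0$
otherwise. A \emph{parameter vector} is a vector $v\in\RR^{I_A}$. It
defines the function
\[
\Phi v:=\sum_{\alpha\in I_A}v_\alpha\chi_\alpha\in\RR^{\Omega_A}.
\]
For $\bar\imath\in J$, let $T_{\bar\imath}$ be the average of all
permutations that fix $\bar\imath$ pointwise. It is an orthogonal
projection, and $(T_{\bar\imath}f)(\pi)$ is the average of $f$ over
the numberings that send $\pi^{-1}(\bar\imath)$ to $\bar\imath$. These
numberings form a fraction $1/|J|$ of $\Omega_A$. Writing $\Phi^*$ for
the adjoint of $\Phi$, we therefore have
\begin{equation}\label{eq:T}
  \Phi\Phi^*f=\sum_{\alpha\in I_A}\langle\chi_\alpha,f\rangle\chi_\alpha=Tf,
  \qquad\text{where }T:=\frac1{|J|}\sum_{\bar\imath\in J}T_{\bar\imath}.
\end{equation}
In particular, $\Phi\Phi^*$ has norm at most $1$, and so
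\begin{equation}\label{eq:norm}
  \|\Phi v\|\le|v|\qquad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:lmn}
  For every $d'$ there is a $c'$, depending only on $\rho$ and $d'$,
  such that the following holds. Let $G$ be a circuit of depth at most
  $d'$ and size at most $s'\ge2$, let $0<\delta\le1/2$, and suppose
  that
  \[
  K\ge\min\big\{n,\;c'(\log s')^{d'+1}\log(n/\delta)\big\}.
  \]
  Then for every $A$ of order $n$ there is a $v\in\RR^{I_A}$ with
  $\|G_A-\Phi v\|\le\delta$ and $|v|^2\le n^K$.
\end{lemma}

\begin{proof}
  Let $g:=G_A$. Let $W$ be the sum of all $V_\lambda$ with
  $\lambda_1\ge n-K$, and let $p$ be the orthogonal projection of $g$
  to $W$. Note that $\|p\|\le\|g\|\le1$.

  \medskip\noindent\textit{Claim 1.} $\|g-p\|\le\delta$.

  \smallskip\noindent\textit{Proof.}
  If $K=n$, then $p=g$. So let $K<n$, and put $k:=\lfloor
  K/4\rfloor-1$ and $h:=\lfloor n/2\rfloor$. Take disjoint
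  transpositions $\tau_1,\ldots,\tau_h\in S_n$. For a numbering $\pi$
  and $x\in\{0,1\}^h$, let
  \[
  g_\pi(x):=g(\tau_1^{x_1}\cdots\tau_h^{x_h}\pi).
  \]
  For fixed $\pi$, each input bit $R(\bar\imath)$ of the renumbered
  structure depends on at most $a$ of the $x_j$, namely those for
  which $\tau_j$ moves an entry of $\bar\imath$. Hence $g_\pi$ has a
  circuit of depth at most $d'+2$ and size $O(s')$. If $c'$ is large
  enough, then $k\ge0$, and Theorem~\ref{theo:tal} yields
  \begin{equation}\label{eq:tail}
    \sum_{|S|>k}\widehat{g_\pi}(S)^2\le\delta^2/n\qquad\text{for every }\pi.
  \end{equation}
  The operators
  \[
  P_S:=\prod_{j\in S}\frac{1-\tau_j}2\prod_{j\notin S}\frac{1+\tau_j}2
  \qquad(S\subseteq[h])
  \]
  are mutually orthogonal projections that sum to the identity, and
  $(P_Sg)(\pi)=\widehat{g_\pi}(S)$. Let $H:=\sum_{|S|>k}P_S$. By
  \eqref{eq:tail}, we have $\langle g,Hg\rangle\le\delta^2/n$.
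  Moreover, as quadratic forms,
  \begin{equation}\label{eq:forms}
    \sum_{j=1}^h\frac{1-\tau_j}2=\sum_S|S|\,P_S\le k+hH.
  \end{equation}

  Now we average over all choices of $\tau_1,\ldots,\tau_h$. The
  average $\bar H$ of $H$ is central, so it acts on $V_\lambda$ as a
  scalar $\eta_\lambda\ge0$. By \eqref{eq:frobenius}, the average of
  the left-hand side of \eqref{eq:forms} acts on $V_\lambda$ as a
  scalar that is at least
  \[
  \frac h2\cdot\frac{n-\lambda_1}{n-1}\ge\frac{n-\lambda_1}4 .
  \]
  If $\lambda_1<n-K$, this is at least $k+1$, and \eqref{eq:forms}
  gives $\eta_\lambda\ge1/h$. Thus
  $\|g-p\|^2\le h\langle g,\bar Hg\rangle\le\delta^2$.\uend

  \medskip\noindent\textit{Claim 2.} There is a $v$ with $\Phi v=p$
  and $|v|^2\le n^K$.

  \smallskip\noindent\textit{Proof.}
  The operator $T$ of \eqref{eq:T} is central. Its trace on
  $S^\lambda$ is the dimension of the space of vectors fixed by
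  $S_{n-K}$. If $\lambda_1\ge n-K$, there is a nonzero such vector.
  Its orbit has at most $n^K$ elements and spans $S^\lambda$. Hence
  $T$ acts on $V_\lambda$ as a scalar that is at least $n^{-K}$.

  So there is an $f\in W$ with $Tf=p$ and $\|f\|\le n^K$. Let
  $v:=\Phi^*f$. By \eqref{eq:T}, we have $\Phi v=p$ and
  $|v|^2=\langle f,Tf\rangle=\langle f,p\rangle\le n^K$.\uend

  \medskip
  The two claims prove the lemma.
\end{proof}

\subsection{The Regression Problem}
From now on, $K$ is the least value admitted by Lemma~\ref{lem:lmn}
for $d':=d+3$, for $\delta:=\epsilon/Q$, and for a common bound
$s'=2^{O(L)}$ on the sizes of the circuits $\neg E^z$. Then
\[
K=O(L^{d+4}\cdot L^{2d+1})=O(L^{3d+5}),
\]
and $K$ depends neither on $z$ nor on the structure.

Fix $z\in Z$ and a structure $A$ of order $n$, and write $q:=q^z$ and
$E:=E^z$. Our training examples are all numberings of $A$, each with
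label $1$. The hypothesis with parameter vector $v$ is the product
$q_A\cdot\Phi v$, and its error is
\[
\err(v):=\|1-q_A\cdot\Phi v\|^2 .
\]
Roughly speaking, a hypothesis can fit exactly those examples that $F$
accepts.

\begin{lemma}\label{lem:fit}
  \begin{enumerate}
  \item For all $v$ we have $1-\err(v)\le\acc_F(A)+\acc_E(A)$.
  \item There is a $v$ with $|v|^2\le n^K$ and
    $1-\err(v)\ge\acc_F(A)-\acc_E(A)-3\epsilon$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  If $F_A(\pi)=E_A(\pi)=0$, then $q_A(\pi)=0$, and every hypothesis
  has squared error $1$ at $\pi$. This proves (1).

  For (2), Lemma~\ref{lem:lmn} gives a $v$ with $|v|^2\le n^K$ and
  $\|(1-E_A)-\Phi v\|\le\epsilon/Q$. By Lemma~\ref{lem:poly}(3), the
  function $f:=q_A\cdot(1-E_A)$ equals $F_A\cdot(1-E_A)$. So it is
  Boolean, and $\Ex f\ge\acc_F(A)-\acc_E(A)$. As $|q_A(\pi)|\le Q$ for
  all $\pi$, we have $\|f-q_A\cdot\Phi v\|\le\epsilon$. Therefore
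  \[
  \err(v)\le(\|1-f\|+\epsilon)^2\le1-\Ex f+3\epsilon.\qedhere
  \]
\end{proof}

\section{Learning without Names}
\label{sec:model}

The vector of Lemma~\ref{lem:fit}(2) is indexed by elements of $A$. We
have no symmetric way of finding it, and it has no meaning in another
structure. In this section we replace it by a different vector and
prove Theorem~\ref{theo:main}.

\subsection{Dropping the Unreachable Parameters}
We keep $z$ and $A$ fixed. Define a vector $b$ and a symmetric matrix
$M$, both indexed by $I_A$, by
\begin{equation}\label{eq:gram}
  b_\alpha:=\Ex(q_A\chi_\alpha),\qquad
  M_{\alpha\beta}:=\Ex(q_A^2\chi_\alpha\chi_\beta).
\end{equation}
Then
\begin{equation}\label{eq:quadratic}
  \err(v)=1-2b^\top v+v^\top Mv.
\end{equation}
Since $v^\top Mv=\|q_A\cdot\Phi v\|^2$, it follows from
\eqref{eq:norm} that all eigenvalues of $M$ lie in $[0,Q^2]$.

The labels of the examples enter through $b$, and $M$ describes how
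parameters interact. We start with $N^{(0)}:=\RR b$ and absorb whatever is one
step away:
\[
N^{(i+1)}:=N^{(i)}+MN^{(i)}.
\]
Let $N^\circ$ be the space at which this process stops. Every
parameter vector splits as $v=v^\circ+v^\bullet$, with $v^\circ\in
N^\circ$ and $v^\bullet$ orthogonal to $N^\circ$. The part $v^\bullet$
interacts neither with $b$ nor with $v^\circ$, and so
\[
\err(v)=\err(v^\circ)+(v^\bullet)^\top Mv^\bullet\ge\err(v^\circ).
\]
Hence nothing is lost by searching only among the vectors that can be
reached from the examples. The next lemma makes this quantitative and
identifies one such vector that competes with all short parameter
vectors at once. Let $D:=\mathrm{Id}-M/Q^2$.

\begin{lemma}\label{lem:near}
  Let $t\ge1$ and
  \[
  v^*:=\frac1{Q^2}\sum_{i=0}^{t-1}D^ib\;\in N^{(t-1)}.
  \]
  Then $\err(v^*)\le\err(v)+Q^2|v|^2/t$ for all $v\in\RR^{I_A}$.
\end{lemma}

\begin{proof}
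  We write \eqref{eq:quadratic} in an orthonormal eigenbasis of $M$
  and compare the two sides one coordinate at a time. Consider a basis
  vector $x$ with eigenvalue $\mu$. If $\mu=0$, then $q_A\cdot\Phi
  x=0$ and thus $b^\top x=0$, so this coordinate does not contribute
  to the error of any vector.

  Let $\mu>0$. Put $\theta:=\mu/Q^2\in(0,1]$ and $\gamma:=b^\top
  x/\mu$. A vector with coordinate $\xi$ receives the contribution
  $\mu(\xi-\gamma)^2-\mu\gamma^2$. The coordinate of $v^*$ is
  $\gamma(1-(1-\theta)^t)$. It therefore suffices to note that for all
  $\xi\in\RR$,
  \[
  \mu(1-\theta)^{2t}\gamma^2\le\frac{\mu\gamma^2}{1+t\theta}
  \le\mu(\xi-\gamma)^2+\frac{Q^2}t\xi^2 .
  \]
  The first inequality holds because $(1-\theta)^{2t}\le
  e^{-t\theta}$. The second is the Cauchy--Schwarz inequality
  $\gamma^2\le(1+t\theta)\big((\gamma-\xi)^2+\xi^2/(t\theta)\big)$.
\end{proof}

Let $m$ be the least integer with $2^m\ge Q^2n^K/\epsilon$. Then
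$m=O(L^{3d+6})$. We take $t:=2^m$ in Lemma~\ref{lem:near} and define
\[
\fit_z(A):=1-\err(v^*),\qquad
\fit(A):=\frac1{|Z|}\sum_{z\in Z}\fit_z(A).
\]

\begin{corollary}\label{cor:fit}
  For every $A$ of order $n$ we have $|\fit(A)-\acc_F(A)|\le5\epsilon$.
\end{corollary}

\begin{proof}
  We apply Lemma~\ref{lem:fit}(1) to $v^*$, and Lemma~\ref{lem:near}
  to the vector of Lemma~\ref{lem:fit}(2). This gives
  $|\fit_z(A)-\acc_F(A)|\le\acc_{E^z}(A)+4\epsilon$. By
  Lemma~\ref{lem:poly}(4), the average of $\acc_{E^z}(A)$ over $z$ is
  at most $\epsilon$.
\end{proof}

\subsection{Definability}
Although $t$ is large, we can reach $v^*$ in $m$ rounds by repeated
squaring. The algorithm is given in Figure~\ref{fig:S}. After $j$
rounds of the loop we have $X=D^{2^j}$ and $v=\sum_{i<2^j}D^ib$, so it
returns $\fit_z(A)$.

\begin{figure}[ht]
  \textbf{Algorithm} $\mathfrak S_z$
  \begin{algorithmic}[1]
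    \Require Structure $A$ of order $n$
    \State compute $b$ and $M$ according to \eqref{eq:gram}
    \State $X\gets\mathrm{Id}-M/Q^2$;\quad $v\gets b$
    \For{$j=1,\ldots,m$}
    \State $v\gets v+Xv$
    \State $X\gets X^2$
    \EndFor
    \State $v^*\gets v/Q^2$
    \State\Return $2b^\top v^*-(v^*)^\top Mv^*$
  \end{algorithmic}
  \caption{The symmetric learning algorithm}
  \label{fig:S}
\end{figure}

To see that the algorithm never names an element, we break it into
elementary steps. An \emph{array} of arity $j$ assigns a rational
number $Y(A,\bar u)$ to every structure $A$ of order $n$ and every
$\bar u\in U(A)^j$. Consider the following ways of forming arrays.
\begin{enumerate}
\item[(a)] Take a constant, or the truth value of a quantifier-free
  formula.
\item[(b)] Add or multiply two arrays, possibly after renaming
  variables or adding unused ones.
\item[(c)] Sum out one variable, that is, pass from $Y(A,\bar uu')$ to
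  $\sum_{u'\in U(A)}Y(A,\bar uu')$.
\end{enumerate}
An array has \emph{rank} at most $r$ if it can be formed with at most
$r$ nested applications of~(c).

\begin{lemma}\label{lem:types}
  If $Y$ has rank at most $r$ and $\tp_r(A,\bar u)=\tp_r(B,\bar w)$,
  then $Y(A,\bar u)=Y(B,\bar w)$.
\end{lemma}

\begin{proof}
  We use induction on the construction of $Y$, where only step (c)
  needs an argument. Among structures of order $n$, only finitely many
  $(r-1)$-types of tuples of a given length occur. So each of them is
  separated from the others by a single formula of quantifier rank at
  most $r-1$. Applying counting quantifiers to these formulas, we see
  that $\tp_r(A,\bar u)$ determines, for each $(r-1)$-type, the number
  of elements $u'$ such that $\bar uu'$ has this type. By the
  induction hypothesis, it determines the sum.
\end{proof}

\begin{lemma}\label{lem:rank}
  The array $\fit$, of arity $0$, has rank $O(L^{6d+11})$. It can be
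  formed using $2^{O(L^{3d+6})}$ intermediate arrays, each of arity
  $O(L^{3d+5})$.
\end{lemma}

\begin{proof}
  Fix $z$. We view a vector indexed by $I_A$ as a family of arrays of
  arity $K$, one for each $\bar\imath\in J$. Similarly, a matrix is a
  family of arrays of arity $2K$, one for each pair
  $\bar\imath,\bar\jmath\in J$.

  Consider the entry of $M$ at $\alpha=(\bar u,\bar\imath)$ and
  $\beta=(\bar w,\bar\jmath)$. It is a linear combination, with
  coefficients independent of $A$, of at most $Q^2$ terms
  $\Ex(p_A\chi_\alpha\chi_\beta)$, where $p$ is a monomial of $q^2$.
  Let $h_1,\ldots,h_r$ be the distinct numbers occurring in
  $\bar\imath$, in $\bar\jmath$, or in the input bits of $p$. Then
  \[
  r\le r_0:=2K+2a\deg q=O(L^{3d+5}).
  \]
  The tuple $\bar x:=\pi^{-1}(h_1,\ldots,h_r)$ is uniformly
  distributed among the $r$-tuples of distinct elements. There is a
  quantifier-free formula $\psi(\bar x,\bar u,\bar w)$, a conjunction
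  of atoms and inequalities, which says that the entries of $\bar x$
  are distinct and that $p_A\chi_\alpha\chi_\beta$ has value $1$ if
  they receive the numbers $h_1,\ldots,h_r$. Hence
  \[
  \Ex(p_A\chi_\alpha\chi_\beta)=\frac{(n-r)!}{n!}\,
  \big|\{\bar x\in U(A)^r\mid A\models\psi(\bar x,\bar u,\bar w)\}\big|.
  \]
  So $M$ has rank at most $r_0$. The same argument applies to $b$, and
  the identity matrix has rank $0$.

  An entry of a matrix product is a sum over $U(A)^K\times J$. The sum
  over $J$ only needs operation (b), and the sum over $U(A)^K$ raises
  the rank by $K$. Thus after $j$ rounds of the loop, $X$ and $v$ have
  rank at most $r_0+jK$, and the result has rank at most
  \[
  r_0+(m+2)K=O(L^{6d+11}).
  \]
  Averaging over $z$ does not increase the rank. All arrays involved
  have arity at most $2K+r_0$, and their number is polynomial in
  $|Z|$, $|J|$, $Q$, $m$, and $r_0$.
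\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
  We carry out the construction with $\epsilon/10$ in place of
  $\epsilon$, which changes $L$ by at most a constant factor. By
  Corollary~\ref{cor:fit}, $\fit$ is then within $\epsilon/2$ of
  $\acc_F$. Let $A,B$ be as in (1). If $c$ is large enough, then
  $\fit(A)=\fit(B)$ by Lemmas~\ref{lem:types} and~\ref{lem:rank}. This
  proves (1).

  For (2), we turn the arrays of Lemma~\ref{lem:rank} into a circuit.
  The entries of $b$, $M$, and $D$ have the common denominator
  $Q^2n!$. After $j$ rounds, those of $X$ and $v$ have the common
  denominator $(Q^2n!)^{2^j}$. Furthermore, $X$ always has norm at
  most $1$, and $|v|\le2^m|b|\le2^mQ$. Hence every array in the
  construction has a denominator independent of the structure, and
  numerators of $2^{O(m)}$ bits. We store the numerators in two's
  complement, all with the same length.

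  For each array $Y$ of arity $j$ and each $\bar u\in[n]^j$, the
  circuit has a block of gates computing the numerator of $Y(A,\bar
  u)$. For operations (a) and (b), these blocks are copies of one
  ordinary circuit, with equality tests replaced by constants. For
  operation (c), the block has a threshold gate for each bit position
  and each threshold in $[n]$. This gate reads the given bit of the
  $n$ blocks belonging to the tuples $\bar uu'$. An ordinary circuit,
  again the same for all $\bar u$, then computes the sum from these
  counts. A last ordinary circuit rounds $\fit(A)$ to a binary
  fraction with error at most $\epsilon/2$.

  A permutation $\sigma$ of $[n]$ preserves equalities. So mapping the
  block of $(Y,\bar u)$ to that of $(Y,\sigma\bar u)$ defines an
  automorphism, which fixes the output because $\fit$ has arity $0$.
  There are $2^{O(L^{3d+6})}$ arrays, each with $n^{O(L^{3d+5})}$
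  blocks of size $2^{O(m)}$. The total size is $2^{O(L^{3d+6})}$.
\end{proof}

\section{A Lower Bound for Order-Invariant Logic}
We now return to Example~\ref{exa:cfi}. On a system of polylogarithmic
size, the parity gate can be replaced by quantifiers, provided that
the structure contains enough sets.

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
  Call a structure \emph{admissible} if it consists of a parity system
  and two further sorts, \emph{atoms} and \emph{sets}, with two
  further relations. The first is a membership relation under which
  every set of atoms is represented. The second is a bijection between
  the $e$-tuples of atoms and the vertices. Admissibility of finite
  structures is first-order definable. For the membership relation, we
  say that the empty set is represented and that the represented sets
  are closed under adding an atom.

  Given a linear order, a nonempty definable set of atoms has odd size
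  if and only if some set contains its first element, its last
  element, and exactly one of any two consecutive elements. Let
  $\psi_e(x_1,\ldots,x_e)$ say that the vertex corresponding to
  $(x_1,\ldots,x_e)$ is unsatisfied when the smaller literal of every
  pair is chosen. For $j=e,\ldots,1$, let
  $\psi_{j-1}(x_1,\ldots,x_{j-1})$ say that $\psi_j$ holds for an odd
  number of atoms $x_j$. The conjunction of $\psi_0$ with
  admissibility holds exactly in the admissible structures whose
  system is odd, whatever the order. So it is order-invariant.
  Quantifiers and connectives are nested to depth $O(e)$, which gives
  the claimed circuits.

  It remains to bound the counting width, for which we follow
  \cite{CFI}. Let $h$ be large and even, and let $G$ be a $3$-regular
  expander on $h^e$ vertices (see \cite{HLW}). For some
  $k=\Omega(h^e)$, deleting any set of at most $2k$ vertices from $G$
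  leaves a component with more than $h^e/2$ vertices, which we call
  the \emph{large component}.

  Let $A$ be an admissible structure with $h$ atoms, $2^h$ sets, the
  vertices of $G$, and a pair of literals $(f,0),(f,1)$ for each edge
  $f$. Three literals at a vertex satisfy it if their bits have even
  sum. For a vertex $w$, let $A_w$ be obtained by reversing the
  condition at $w$. Then $A$ is even and $A_w$ is odd. Swapping the
  two literals of every edge on a path from $w'$ to $w$ is an
  isomorphism from $A_{w'}$ to $A_w$.

  Let $B:=A_{w_0}$ for some vertex $w_0$, and consider the bijective
  $k$-pebble game on $A,B$. Call a vertex \emph{blocked} if it is
  pebbled or incident with a pebbled literal. At most $2k$ vertices
  are blocked. Duplicator maintains a vertex $w$ in the large
  component of the unblocked vertices, and an isomorphism $g:A_w\to B$
  that respects the pebbles, maps each pair of literals to itself, and
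  fixes all other elements. Initially, $w=w_0$ and $g$ is the
  identity. As $A$ and $A_w$ differ only in tuples containing the
  unpebbled element $w$, the pebbles then describe a partial
  isomorphism from $A$ to $B$.

  Lifting a pebble preserves the invariant. For every element $u$,
  Duplicator now chooses a vertex $w_u$ in the large component that
  would remain if $u$ were pebbled, and a path from $w_u$ to $w$ in
  the current large component. She makes the same choices for both
  literals of a pair. Let $g_u:A_{w_u}\to B$ be the swap along this
  path followed by $g$. No literal on the path is pebbled, so $g_u$
  respects the pebbles. Duplicator plays the map $u\mapsto g_u(u)$,
  which is a bijection. If Spoiler pebbles $u$, she continues with
  $w_u$ and $g_u$.

  Thus $A$ and $B$ satisfy the same $\LC^k$-sentences. Their order is
  $n=2^h+h+4h^e$, and so $k=\Omega((\log n)^e)$.
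\end{proof}

\section{Conclusions}
We have shown that a numbering of the elements is worth no more to a
constant-depth circuit than polylogarithmically many counting
quantifiers, and that it can be worth that much. By
Example~\ref{exa:cfi}, a single parity gate destroys the upper bound.

The proof does not make the gates of the given circuit symmetric one
by one. It uses the circuit to set up a regression problem and to show
that a good solution exists. A symmetric algorithm then finds a
different solution that is almost as good. This resembles the passage
from parameter learning to model learning that makes sublinear
learning possible in~\cite{GR}.

We have made no attempt to optimise the exponents, and several more
substantial questions remain. Our symmetric circuits do not have
constant depth, because they square a matrix polylogarithmically many
times. Can this be avoided? Counting is needed to approximate
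acceptance probabilities, but is it needed when the circuit is
invariant on all structures? Finally, it would be interesting to know
whether there is an analogue of Theorem~\ref{theo:main} for circuits
with gates counting modulo a prime, with a logic based on linear
algebra over finite fields in place of counting logic.

\end{document}
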